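# A One-Potential Proof for Online Set Cover with Happiness Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Algorithms, Competitive Analysis, Online Set Cover, Happiness Cost, Potential Function.

**Abstract:** In *Online Set Cover with Happiness Costs* (OSC-HC), disjoint groups of elements arrive over time and must be covered by purchased subsets. A penalty is due for each group that no single purchased subset contains. (Markarian, 2021) gave a randomized $O(\log d\log n)$ competitive ratio for this problem, where $n$ is the number of elements and each element lies in at most $d$ subsets. We give a simpler, self-contained proof of this theorem. It yields the explicit ratio $(2+\log_2 d)(2+\ln n)$ for arbitrary nonnegative costs, against an oblivious adversary. The algorithm repeats one step: it picks an option with probability inversely proportional to its cost, tosses a biased coin to decide whether to buy it, and doubles the bias of that coin. The analysis is one inequality for one potential function. It needs no fractional cover, no rounding stage, no bound on a failure probability, and no fallback purchase.

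## 1 INTRODUCTION

Covering problems ask for a cheap selection of resources that meets a list of demands. In their online versions, each demand has to be met before the next one is seen. The basic example is due to (Alon et al., 2009).

**Definition 1.** *(Online Set Cover or OSC) A universe of $n$ elements and a family of $m$ subsets with nonnegative costs are given. Elements are requested one at a time. Each must lie in a purchased subset before the next is requested. Purchases are permanent, and their total cost is to be minimized.*

(Markarian, 2021) extended OSC to model clients who have several needs and prefer a single provider for all of them.

**Definition 2.** *(Online Set Cover with Happiness Costs or OSC-HC) A universe and subsets are given as in OSC. Each step reveals a request $R$, which is a nonempty set of elements not requested before, and its happiness cost $h_R\ge 0$. By the end of the step, the purchased subsets must cover $R$. Unless one of them contains all of $R$, the cost $h_R$ is due. The objective is the sum of the subset costs and happiness costs paid.*

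We write $d$ for the largest number of subsets containing one element, and we assume that every requested element lies in some subset. As usual for randomized algorithms, the adversary is *oblivious*: the input is fixed independently of the algorithm's coins. An algorithm is *$r$-competitive* if, on every input, its expected cost is at most $r$ times the optimal offline cost $Opt$. Logarithms inside $O(\cdot)$ are understood to be at least 1.

**Results & Techniques.** We reprove the main theorem of (Markarian, 2021), that OSC-HC has a randomized $O(\log d\log n)$-competitive algorithm. The proof consists of:

– Writing each request as a list of conditions of the form "buy one of these items"

– Meeting each condition with a single pick, toss, and double loop

– Showing that the product of two quantities, initially $O(Opt\cdot\log d)$ and $O(\log n)$, drops in expectation by at least what the algorithm spends

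The only tools are the inequality $1-x\le \exp(-x)$ and the concavity of the logarithm. In particular, no result on OSC is assumed.

**Outline.** Section 2 compares the proof with earlier ones and credits its ingredients. Section 3 restates the problem, Section 4 gives the algorithm, and Section 5 proves the theorem. Section 6 closes with some remarks.

## 2 RELATED WORK

(Markarian, 2021) encodes OSC-HC as a connectivity problem in a directed graph. Her algorithm raises fractional edge values along minimum cuts, rounds them at random, and buys a cheapest path when the rounding fails. This follows the relax-and-round method of (Alon et al., 2006; Alon et al., 2009), surveyed by (Buchbinder and Naor, 2009).

The shortest route to the theorem from existing proofs, as far as we know, is to drop the graph as in Section 3 and apply relax-and-round directly. That route still has three algorithmic stages. It must bound the number of fractional updates, the cost of an update, the cost of rounding, the probability that rounding fails, and the cost of the fallback. (Kesselheim et al., 2026) obtain the fractional guarantee by a short nonconstructive argument, using minimax and Doob's inequality, but an integral cover still requires rounding. Here one loop replaces the three stages, and Lemma 1 replaces the five bounds.

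The closest algorithm to ours is that of (Berman and DasGupta, 2008), which builds on the winnowing method of (Littlestone, 1988). They also avoid an explicit fractional cover. They buy each subset with probability equal to the increase in its weight, and they charge costs to the logarithms of the weights of optimal subsets. We borrow both ideas. Their algorithm keeps a greedy fallback, and its analysis uses three kinds of accounts together with tail estimates for Poisson trials. In return, it handles multicover and has the largest subset size in place of $n$ in its ratio.

The other ingredients also have precedents. Choosing with probability inversely proportional to cost is the rule of (Pitt, 1985) for weighted vertex cover. A sum of exponentials of the weights of uncovered elements appears in the potential of (Alon et al., 2009). For random-order arrivals, (Gupta et al., 2021) use a potential that *adds* a term measuring progress toward the optimum and a logarithmic term measuring what is still uncovered.

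Our contribution is to combine Pitt's rule with doubling so that two such terms can be *multiplied*. The pick alone determines the change in the first term, and after any pick the toss keeps the second term from growing in expectation. We have not seen this argument elsewhere.

## 3 CLAUSE FORMULATION & SOLUTION MAPPING

We use the standard device of treating a penalty as something that can be bought. An *item* is either a subset, with its given cost, or the *token* $t_R$ of a request $R$, with cost $h_R$. Let $c_i$ denote the cost of item $i$. A request $R$ generates the following sets of items, called *clauses*, where $S$ ranges over the given subsets:

$$\{S: u\in S\}\ \text{ for each } u\in R, \qquad\text{and}\qquad \{t_R\}\cup\{S: R\subseteq S\}.$$

Each clause has at most $d+1$ items. Since requests are nonempty and disjoint, the whole input generates at most $2n$ clauses. A clause is *open* as long as none of its items has been bought.

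**From Items to a Solution.** Suppose that no clause of $R$ is open at the end of the step of $R$. Then $R$ is covered, and either one purchased subset contains $R$ or $t_R$ has been bought. If this holds for every request, all requests are served at a total cost no larger than that of the items bought.

**From the Optimum to Items.** Let $\mathcal O$ consist of the subsets purchased by an optimal offline solution and the tokens of the requests whose happiness costs it pays. Then $\mathcal O$ meets every clause, and $\sum_{i\in\mathcal O}c_i=Opt$.

## 4 ONLINE ALGORITHM

Let $L=1+\lfloor\log_2 d\rfloor$, so that $2^L\ge d+1$. Every item $i$ has a *bias* $p_i$, initially $2^{-L}$. Items of cost 0 count as bought from the start, so open clauses contain only items of positive cost. These conventions need no knowledge of the future, because the algorithm does not look at a token before its request arrives.

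> **Algorithm 1: Pick, Toss, and Double.**
>
> When a request arrives, take its clauses $C$ in any order. While $C$ is open, perform the following *round*:
>
> i. Pick one item $i\in C$, with probability proportional to $1/c_i$.
>
> ii. Buy $i$ with probability $p_i$.
>
> iii. Double $p_i$, whether or not $i$ was bought.

**Feasibility.** Every bias is a power of two. An item picked with bias 1 is bought, and a bought item is never picked again. Hence $p_i\le1$ in Step ii, $p_i\le2$ at all times, and each item is picked at most $L+1$ times. The loop for a clause therefore ends within $(d+1)(L+1)$ rounds, whatever the coins do. By Section 3, every request is served in its own step.

## 5 COMPETITIVE ANALYSIS

Fix the input. For a clause $K$, write $p(K)=\sum_{i\in K}p_i$. Our potential is the product $AB$, where

$$A=\sum_{i\in\mathcal O}c_i\log_2\frac{2}{p_i},\qquad\quad B=\ln\Big(1+\sum_{K\text{ open}}\exp\big(p(K)\big)\Big).$$

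The sum in $B$ runs over the open clauses of the *entire* input, including those of future requests. Thus arrivals change neither $A$ nor $B$; only rounds do. Both quantities are always nonnegative. At the start, $p(K)\le1$ for each of the at most $2n$ clauses, so the initial values satisfy

$$A_0=(L+1)\,Opt\le(2+\log_2 d)\,Opt,\qquad B_0\le\ln(1+2en)\le 2+\ln n. \tag{1}$$

**Lemma 1.** *Condition on the history before a round. Let $X$ be the amount spent in the round, and let the round change $A,B$ into $A',B'$. Then*

$$\mathbb E[X]\le AB-\mathbb E[A'B'].$$

*Proof.* Let $C$ be the clause being processed. Item $i\in C$ is picked with probability $\delta/c_i$, where $\delta=1/\sum_{j\in C}(1/c_j)$. Since $C$ is open, we have $p(C)\le B$. Hence

$$\mathbb E[X]=\sum_{i\in C}\frac{\delta}{c_i}\,p_i\,c_i=\delta\,p(C)\le\delta B. \tag{2}$$

Picking $i$ lowers $A$ by $c_i$ if $i\in\mathcal O$, and leaves it unchanged otherwise. Since $\mathcal O$ meets $C$,

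$$\mathbb E[A']=A-\sum_{i\in C\cap\mathcal O}\frac{\delta}{c_i}\,c_i\le A-\delta. \tag{3}$$

Now condition also on the picked item $i$, and consider the term $\exp(p(K))$ of an open clause $K$. If $i\notin K$, the term does not change. If $i\in K$, it disappears with probability $p_i$ and is otherwise multiplied by $\exp(p_i)$. As $(1-p_i)\exp(p_i)\le1$, no term grows in expectation. By the concavity of the logarithm,

$$\mathbb E[B'\mid i]\le B. \tag{4}$$

The value $A'$ is nonnegative and is determined by $i$. Applying (4), (3), and (2) in this order gives

$$\mathbb E[A'B']=\mathbb E\big[A'\,\mathbb E[B'\mid i]\big]\le\mathbb E[A']\,B\le AB-\delta B\le AB-\mathbb E[X].\qquad\square$$

By Section 4, no run has more than $2n(d+1)(L+1)$ rounds. Pad every run to this length with idle rounds, for which Lemma 1 holds trivially. Taking expectations in Lemma 1 and summing over the rounds, the right-hand sides telescope. The final potential is nonnegative, so the expected cost of all items bought is at most $A_0B_0$. Together with (1) and Section 3, this proves the theorem.

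**Theorem 1.** *For OSC-HC with $n$ elements, each in at most $d$ subsets, Algorithm 1 always serves every request on arrival. Against an oblivious adversary, its expected cost is at most*

$$(2+\log_2 d)(2+\ln n)\cdot Opt.$$

*In particular, it is a randomized $O(\log d\log n)$-competitive algorithm.*

## 6 CONCLUDING THOUGHTS

The two logarithms in the ratio are the starting values of the two factors of the potential. The factor $A$ counts, weighted by cost, the doublings left to the optimal items. The factor $B$ bounds the expected amount spent per unit of expected decrease in $A$. Since OSC is the case of single-element requests, the argument also proves the classical randomized bound for weighted OSC.

Disjointness of the requests was used only to count clauses. Suppose that $q$ requests may overlap, and that a purchased subset may cover the same element again. There are then at most $n+q$ distinct clauses, and the same proof gives the ratio $(2+\log_2 d)\ln(1+e(n+q))$. We do not treat the model in which every repetition of an element needs a different subset. It would be interesting to know whether a product potential also shortens the analysis there, or for online non-metric facility location.
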